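# Constant-Factor Optimal Consensus without Identification for Unconstrained First-Order Agents with Bounded Positive Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much identified models are worth in linear-quadratic consensus of unconstrained first-order agents with unknown, constant, positive input gains and a known upper bound on those gains. Performance is measured by the worst-case ratio of the closed-loop cost to the optimal cost for the true gains. For $N$ equally weighted agents whose normalized gains are at most $1/4$ and are known to within a factor $\chi$, we prove two order-sharp lower bounds. Controllers that track a nominal plan by local feedback, including a recent identification-based tube model predictive controller, lose a factor of order $\chi$. Finite-dimensional linear time-invariant controllers that start at rest and use relative states lose a factor of order $\sqrt{\min\{N,\chi\}}$. We then construct a memoryless rule that needs no identification: every agent steers toward the minimizer of the sum of cubed distances to the current states. When this point is computed exactly at each step, the cost is within an absolute constant of the optimum for every network size, gain spread and horizon. The constant supplied by our proof is large.

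## I. Introduction

Bringing agents with unequal actuators to agreement is a basic task in the cooperative control of multiagent systems. Optimal consensus charges for transient disagreement and for control effort [1], and recent designs minimize this charge over the inputs and the agreement state together [2]. The solution depends on the input gains, because strong agents should travel toward weak ones.

Jia, Bai, Shi and Shi [3] address the case in which the agent models are unknown. They estimate the models from noisy offline data and plan the inputs and a consensus sequence by model predictive control (MPC). Each plan is computed by an event-triggered distributed solver, and each agent is held near it by tube feedback [4]. Their closed-loop theorems concern constraint satisfaction and practical consensus for first- and second-order agents with unknown input gains. They do not compare the cost incurred with the optimum for the true gains.

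A natural measure for this comparison is the competitive ratio of Langbort and Delvenne [5]. Farokhi, Langbort and Johansson [6] studied it for static linear control of fully actuated subsystems with a separable cost, where each designer knows its own model. For plant graphs without sinks they obtained the optimal ratio $1+1/\epsilon^2$, where $\epsilon$ is a lower bound on the input gains. Adaptive control attains ratio one for a long-run average cost [7], which ignores transients, and model-free policy search learns consensus controllers from repeated rollouts [8]. The limits on linear relative feedback in [9] arise from locality and persistent disturbances, and we assume neither. Nonlinear consensus protocols are well established [10]. Updates that minimize a sum of powers of distances are analyzed on graphs in [11], where the cube marks a transition in convergence time. To our knowledge, these works give no transient cost ratio that is uniform in both the network size and the spread of unknown gains.

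This leaves two questions: *how much cost do the usual architectures lose when the gains are poorly known*, and *how much of that loss is unavoidable without identification?* We answer both, up to absolute constants, for unconstrained first-order agents with normalized gains in $(0,1/4]$. Our contributions are as follows.

1. For equal weights and gains known to within a factor $\chi$, the best ratio of a controller that follows a plan by local feedback lies between $\chi/31$ and $8\chi/7$ (Theorem 1). The lower bound covers the scheme of [3], whatever its estimator, horizon, terminal ingredients and solver.

2. In the same setting, the best ratio of finite-dimensional linear time-invariant (LTI) relative feedback started at rest lies between $\frac16\sqrt{\min\{N,\chi\}}$ and $\frac87\sqrt{\min\{N,\chi\}}$ (Theorem 2). The lower bound also covers all nonlinear protocols whose inputs sum to zero.

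3. For arbitrary positive weights, steering toward the exact minimizer of the weighted cubed distances has a ratio bounded by an absolute constant (Theorem 3). Knowledge of the gains can therefore improve on this rule by at most a constant factor. No other exponent above one has this property (Section V).

**Notation:** The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_G$ is the indicator of an index set $G$. Vector inequalities, the product $v\circ w$, and $v_\pm=\max\{\pm v,0\}$ are entrywise. We write $w_G=w\circ\mathbf 1_G$. For weights $q_i>0$, let $\|v\|^2=\sum_iq_iv_i^2$, and let $\Pi$ be the associated orthogonal projection onto $\mathbf 1^\perp$. Thus $\|\Pi x\|=\min_c\|x-c\mathbf 1\|$.

## II. Preliminaries and Problem Formulation

### A. System Model and Consensus Cost

The first-order agents of [3] obey $x_i(k+1)=x_i(k)+\kappa_i\mathsf u_i(k)$. Their stage cost is $\sum_i[q_i(x_i-z)^2+r_i\mathsf u_i^2]$, where the consensus variable $z$ is free at every stage. Setting $u_i=\sqrt{r_i/q_i}\,\mathsf u_i$ and $\theta_i=\kappa_i\sqrt{q_i/r_i}$, and minimizing over $z$, gives

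$$x(k+1)=x(k)+\Theta u(k),\qquad J_T=\sum_{k=0}^{T-1}\big(\|\Pi x(k)\|^2+\|u(k)\|^2\big). \tag{1}$$

Here $N\ge2$, $x(0)=x^0\in\mathbb R^N$ and $\Theta=\operatorname{diag}\{\theta_1,\dots,\theta_N\}$. Let $J_T^\star$ be the infimum of $J_T$ over all input sequences for the true gains. We omit $T$ when $T=\infty$. As in [3], online states are measured exactly.

**Assumption 1.** The gains are constant and satisfy $0<\theta_i\le\bar\theta\le1/4$.

### B. Gain Uncertainty and Controller Classes

Bounded noise leaves an interval of gains consistent with the offline data. For instance, suppose that the inputs $1,-1,1,\dots$ produce the record $0,\hat\theta,0,\dots$ under measurement noise of size at most $\bar d$. However long the record is, every $\theta$ with $|\theta-\hat\theta|\le2\bar d$ explains it. We write such an interval as $[\bar\theta/\chi,\bar\theta]$ with $\chi\ge1$.

A *controller* is a deterministic causal map from states to inputs. It may depend on the offline record, which is the same for all gains in the interval. We consider two classes.

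A controller is of *tube type* if $u_i(k)$ depends only on $k$, on the whole vector $x^0$, and on the local history $x_i(0),\dots,x_i(k)$. The dependence may be nonlinear or adaptive.

A controller is *conserving* if there is a fixed nonzero vector $w(\zeta)$ of real polynomials such that every closed-loop input satisfies

$$w(\zeta)^T\sum_{k\ge0}u(k)\zeta^k=0 \tag{2}$$

as a formal power series.

**Remark 1.** Algorithm 2 of [3] is of tube type. Its nominal state is initialized once and then follows the identified model, so the nominal trajectory is determined by $x^0$ and the data. Later measurements enter $u_i$ only through agent $i$'s own deviation from that trajectory.

**Remark 2.** Every protocol with $\sum_iu_i=0$ is conserving, with $w=\mathbf 1$. So is every finite-dimensional LTI controller that has zero initial state and is driven by $\Pi x$, even with all-to-all communication. Indeed, its transfer matrix $H(\zeta)\Pi$ is singular over the rational functions and therefore has a polynomial left null vector.

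### C. Competitive-Ratio Formulation

**Problem 1.** Within each class, and among memoryless controllers, determine the order in $N$ and $\chi$ of the smallest achievable value of

$$\mathcal R=\sup\big\{J/J^\star:\ \theta\in[\bar\theta/\chi,\bar\theta]^N,\ \Pi x^0\ne0\big\}.$$

With exact online measurements, a controller with memory could also identify the gains online and share them. Such a controller need not belong to either class. Problem 1 asks what is possible without doing so.

## III. Lower Bounds for Tube-Type and Linear Controllers

This section assumes $q_i=1$, Assumption 1, and $\theta\in[\bar\theta/\chi,\bar\theta]^N$.

### A. Estimates of the Optimal Cost

**Lemma 1.** Let $S(x)=\min_c\sum_i(x_i-c)^2/\theta_i$, and let $J^{\rm av}$ be the cost of the averaging rule $u=-\Pi x$. Then:

(a) $S(x^0)\le J^{\rm av}\le\frac87S(x^0)$.

(b) $J^\star\ge S(x^0)/\sqrt{\min\{N,\chi\}}$ and $J^\star\ge\|\Pi x^0\|^2/\max_i\theta_i$.

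(c) If $x^0=\mathbf 1_G$ with $|G|=g\in[1,N-1]$, and all agents outside $G$ have gain $\bar\theta$, then $J^\star\le\frac87\sqrt{gN}/\bar\theta$.

*Proof:* See Appendix A.

### B. Sharp Orders

**Theorem 1.** Under the standing assumptions of this section, every tube-type controller has $\mathcal R\ge\chi/31$. The tube-type rule $u_i(k)=\frac1N\mathbf 1^Tx^0-x_i(k)$ has $\mathcal R\le8\chi/7$.

*Proof:* See Appendix B.

Exchanging actual states reduces the loss. With linear feedback, however, it remains unbounded.

**Theorem 2.** Under the standing assumptions of this section, every conserving controller has

$$\mathcal R\ge\tfrac16\sqrt{\min\{N,\chi\}}.$$

The averaging rule, which is static, linear and conserving, has $\mathcal R\le\frac87\sqrt{\min\{N,\chi\}}$.

*Proof:* See Appendix C.

**Remark 3.** The initial states in both lower-bound proofs may be multiplied by any positive number, and the trajectories used to bound $J^\star$ scale with them. The lower bounds therefore persist under state and input constraints that contain a neighborhood of the origin, as required in [3, Assumption 4].

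## IV. Closed-Loop Analysis of an Identification-Free Rule

### A. Controller Design

The weights $q_i>0$ are now arbitrary. At each sampling instant, the *cubic rule* sets

$$z_k=\arg\min_{z\in\mathbb R}\sum_{i=1}^Nq_i|x_i(k)-z|^3,\qquad u_i(k)=z_k-x_i(k). \tag{3}$$

The inputs depend only on the current relative states. Finding $z_k$ is a network-wide problem, namely the minimization of a sum of private convex functions of one scalar. We assume it is solved exactly, as the closed-loop analysis of [3] assumes for its MPC problem.

Define $\Psi(v)=\|v_+\|-\|v_-\|$. The optimality condition of (3) is

$$\Psi(u(k))=0. \tag{4}$$

Averaging balances the *sums* of the upward and downward inputs, whereas (4) balances their *energies*. If one nearly immobile agent lies at distance one from $N-1$ others, averaging gives the others inputs of size $1/N$. The cubic rule gives them inputs of size about $1/\sqrt N$, which is the optimal order.

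### B. Performance Guarantee

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $N\ge2$, all positive weights, all gains satisfying Assumption 1, and all $x^0$, the closed loop (1), (3) satisfies

$$J_T\le C\,J_T^\star\qquad\text{for every }T\in\{1,2,\dots,\infty\}.$$

Moreover, the states remain in $[\min_ix_i^0,\max_ix_i^0]$ and converge to a common value.

*Proof:* See Appendix D.

**Remark 4.** The proof gives $C<10^{13}$. It settles the order in Problem 1, but the constant is not a useful numerical certificate. Section V obtains $12/7$ on a family that contains order-worst instances for averaging.

**Remark 5.** The theorem extends directly in three ways.

- For vector states with scalar weights, apply (3) to each coordinate, since both $J_T$ and $J_T^\star$ split into sums.
- If the known gain bound $\bar\theta$ exceeds $1/4$, multiply the input by $\eta=1/(4\bar\theta)$. The trajectory is that of (3) for the gains $\eta\theta$, and its cost is no larger. Since $J_T^\star(\eta\theta)\le\eta^{-2}J_T^\star(\theta)$, the constant becomes $C/\eta^2$.
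- Each $|u_i(k)|$ is at most the initial diameter. If the constraint sets contain these inputs and the initial interval of states, the rule is feasible, and the bound also holds against the constrained optimum.

## V. Worked Examples

### A. Two Groups of Agents

Let $q_i=1$. Take groups $G$ and $F$ of sizes $g$ and $f=N-g$, each with a common initial state and a common gain, $\theta_G$ or $\theta_F$. Put

$$\tau=\frac{\sqrt N}{\sqrt f+\sqrt g}\in[2^{-1/2},1],\qquad \omega^\star=\sqrt{\frac{f\theta_G^2+g\theta_F^2}{N}}.$$

Under (3), the gap between the groups is multiplied at each step by $1-\omega$, where

$$\omega=\frac{\theta_G\sqrt f+\theta_F\sqrt g}{\sqrt f+\sqrt g}\ge\tau\omega^\star.$$

The stage cost is $(1+2\tau^2)\|\Pi x\|^2$. We use, here and in the appendices,

$$\frac1{2\omega}\le\sum_{k\ge0}(1-\omega)^{2k}\le\frac4{7\omega},\qquad0<\omega\le\tfrac14. \tag{5}$$

For an arbitrary input, let $y$ be $\sqrt{fg/N}$ times the difference of the group means. Then $|y|\le\|\Pi x\|$, with equality initially, and one step changes $y$ by at most $\omega^\star\|u\|$. Hence $y^2$ decreases by at most $\omega^\star$ times the stage cost, so $J^\star\ge\|\Pi x^0\|^2/\omega^\star$. The cubic rule therefore has

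$$J/J^\star\le\tfrac47(\tau^{-1}+2\tau)\le\tfrac{12}7.$$

For comparison, take $g=1$, $\theta_F=\bar\theta$, $\theta_G=\bar\theta/(N-1)$ and $x^0=\mathbf 1_G$. Then $S(x^0)=(N-1)/(2\bar\theta)$, and Lemma 1 gives $J^{\rm av}/J^\star\ge7(N-1)/(16\sqrt N)$. This exceeds $4$ for $N=100$ and $43$ for $N=10^4$.

### B. Other Exponents

Replace the exponent $3$ in (3) by $\alpha>1$. Take $g=1$, $x^0=\mathbf 1_G$, $\theta_F=\bar\theta$ and $\theta_G\downarrow0$. Each agent of $F$ receives $c$ times the gap as its input, where $c=(1+f^{1/(\alpha-1)})^{-1}$. By (5) and Lemma 1(c), the ratio in this limit is at least

$$\frac7{16}\cdot\frac{1/2+fc^2}{c\sqrt N}.$$

This grows like $N^{|1/2-1/(\alpha-1)|}$. Thus $\alpha=3$ is the only exponent above one with a uniformly bounded ratio.

## VI. Conclusion

For unconstrained, equally weighted first-order agents under Assumption 1, gain uncertainty costs a factor of order $\chi$ with tube-type control and of order $\sqrt{\min\{N,\chi\}}$ with conserving control. The memoryless cubic rule reduces this loss to an absolute constant and reaches exact consensus without data. We have not determined the best constant, and we make no claim about the cubic rule under active constraints or for second-order agents.

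## Appendix A – Proof of Lemma 1

The minimizer in $S(x)$ is $c=\pi^Tx$, where $\pi_i=\theta_i^{-1}/\sum_j\theta_j^{-1}$. Since $S$ is a quadratic form,

$$S(x+\Theta u)=S(x)+2(x-c\mathbf 1)^Tu+S(\Theta u),\qquad0\le S(\Theta u)\le\tfrac14\|u\|^2. \tag{6}$$

Along any trajectory of finite cost, $\Pi x(k)\to0$ and hence $S(x(k))\to0$.

(a) For $u=-\Pi x$, the stage cost is $2\|\Pi x\|^2$. By (6), the decrease of $S$ lies between $\frac74\|\Pi x\|^2$ and $2\|\Pi x\|^2$. Summing proves the claim.

(b) By the Cauchy–Schwarz inequality,

$$\|x-c\mathbf 1\|^2=\|\Pi x\|^2+N(\pi^T\Pi x)^2\le(1+N\|\Pi\pi\|^2)\|\Pi x\|^2=N\|\pi\|^2\|\Pi x\|^2.$$

Also $N\|\pi\|^2\le N\max_i\pi_i\le\min\{N,\chi\}$. By (6), one step decreases $S$ by at most $\sqrt{\min\{N,\chi\}}$ times the stage cost. Similarly, it decreases $\|\Pi x\|^2$ by at most $2\|\Pi x\|\|\Theta u\|$, which is at most $\max_i\theta_i$ times the stage cost. Summing gives both bounds.

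(c) Keep $G$ at rest and apply $u_i=\sqrt{g/N}\,(1-x_i)$ outside $G$. The gap $d$ contracts by the factor $1-\bar\theta\sqrt{g/N}$, and the stage cost is at most $2gd^2$. The claim follows from (5). ∎

## Appendix B – Proof of Theorem 1

Split the agents into groups $G$ and $F$ of sizes $g=\lfloor N/2\rfloor$ and $f=N-g$. Take $x^0=\mathbf 1_G$ and put $D=\|\Pi x^0\|^2=fg/N$. Then $\max\{f,g\}\le3D$.

Give each group either the low gain $\bar\theta/\chi$ or the high gain $\bar\theta$. Label the four resulting trajectories LL, LH, HL and HH. Under a tube-type controller with $x^0$ fixed, the trajectory of agent $i$ depends only on $\theta_i$. Therefore

$$(x,u)^{\rm LL}=(x,u)^{\rm LH}+(x,u)^{\rm HL}-(x,u)^{\rm HH}.$$

Since $\sqrt J$ is a seminorm on trajectories,

$$\sqrt{J^{\rm LL}}\le\sqrt{J^{\rm LH}}+\sqrt{J^{\rm HL}}+\sqrt{J^{\rm HH}}.$$

In each case on the right, one group has the high gain. Choosing $c$ at the other group gives $S(x^0)\le3D/\bar\theta$, so each of these costs is at most $\frac{24}7\mathcal RD/\bar\theta$ by Lemma 1(a). On the left, Lemma 1(b) gives $J^{\rm LL}\ge\chi D/\bar\theta$. Hence $\chi\le\frac{216}7\mathcal R\le31\mathcal R$.

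For the stated rule, $u_i(k)=-(1-\theta_i)^k(\Pi x^0)_i$, and the stage cost is at most $2\|u(k)\|^2$. By (5) and Lemma 1(b),

$$J\le\tfrac87\chi\|\Pi x^0\|^2/\bar\theta\le\tfrac87\chi J^\star.\qquad∎$$

## Appendix C – Proof of Theorem 2

The upper bound follows from Lemma 1(a) and (b). For the lower bound, restricting the gains lets us assume $\chi\le N$. Since $\mathcal R\ge1$, we may also assume $\chi>36$. Put $\sigma=\bar\theta/\chi<1/144$.

After dividing the polynomial vector in (2) by common factors, its value at $\zeta=1-\sigma$ is a nonzero real vector $w$. Let $W_\pm=\mathbf 1^Tw_\pm$. Scale $w$ so that $W_++W_-=1$ and $W_+\ge W_-$.

If any closed-loop cost is infinite, there is nothing to prove. Otherwise define

$$\tilde x=\sigma\sum_{k\ge0}(1-\sigma)^kx(k),\qquad\tilde u=\sigma\sum_{k\ge0}(1-\sigma)^ku(k),\qquad\varepsilon^2=\|\Pi\tilde x\|^2+\|\tilde u\|^2.$$

The dynamics, (2), and the Cauchy–Schwarz inequality give, respectively,

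$$\tilde x=x^0+\frac{1-\sigma}\sigma\Theta\tilde u,\qquad w^T\tilde u=0,\qquad J\ge\frac{2-\sigma}\sigma\varepsilon^2\ge\frac{1.99\chi}{\bar\theta}\varepsilon^2. \tag{7}$$

*Case 1: $W_-\ge W_+/(6\sqrt\chi)$.* Set $\theta_i=\bar\theta$ where $w_i\ge0$, and $\theta_i=\bar\theta W_-/W_+$ elsewhere. These gains are admissible because $6\sqrt\chi\le\chi$. Take $x^0=\Theta^{-1}w$, which is orthogonal to $\mathbf 1$. By (7), $(x^0)^T\Pi\tilde x=\|x^0\|^2$, so $\varepsilon\ge\|x^0\|$. Lemma 1(a) gives $J^\star\le\frac{48}7\sqrt\chi\,\|x^0\|^2/\bar\theta$. Thus $J/J^\star\ge0.29\sqrt\chi$.

*Case 2: $W_-<W_+/(6\sqrt\chi)$.* In particular, $W_-<1/36$. Let $G$ contain $g=\lfloor N/\chi\rfloor\ge N/(2\chi)$ indices with the smallest $|w_i|$, and let $F$ be its complement. Give $G$ the gain $\sigma$ and $F$ the gain $\bar\theta$.

The mass $A=\sum_{i\in G}|w_i|$ is at most $g/N<1/36$. Each entry of $w_G$ has size at most $(1-A)/(N-g)$. Consequently,

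$$\|w_G\|^2\le\frac{A(1-A)}{N-g}\le\frac g{N^2},\qquad W:=\mathbf 1^Tw_F\in\big[\tfrac{11}{12},1\big],$$

where the lower bound on $W$ uses $W\ge1-2W_--A$.

The vector $y=w_F-(W/g)\mathbf 1_G$ is orthogonal to $\mathbf 1$. Since $w_F^T\tilde u=-w_G^T\tilde u$, (7) yields

$$y^Tx^0=y^T\Pi\tilde x+(1-\sigma)\big(\chi w_G+(W/g)\mathbf 1_G\big)^T\tilde u.$$

The vector in the last parentheses has norm at most $2/\sqrt g$, and $\|y\|^2\le\|w_F\|^2+1/g$. Hence, for every $x^0$,

$$(y^Tx^0)^2\le\big(\|w_F\|^2+5/g\big)\varepsilon^2. \tag{8}$$

If $\|w_F\|^2\ge1/g$, take $x^0=w_F$. Then (8) gives $\varepsilon^2\ge\|w_F\|^2/6$, while Lemma 1(a) gives $J^\star\le\frac87\|w_F\|^2/\bar\theta$. Thus $J/J^\star\ge0.29\chi$.

If $\|w_F\|^2<1/g$, take $x^0=\mathbf 1_G$. Then (8) gives $\varepsilon^2\ge W^2g/6$. By Lemma 1(c),

$$J/J^\star\ge0.29\,W^2\chi\sqrt{g/N}\ge0.29\,(11/12)^2\sqrt{\chi/2}>\sqrt\chi/6.\qquad∎$$

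## Appendix D – Proof of Theorem 3

We construct a slowly decreasing sequence $\phi_k$ whose squares sum to $O(J_T^\star)$, and then prove $\|u(k)\|=O(\phi_k)$ by two comparison arguments. The quantity $K_k$ below is a quadratic Peetre $K$-functional, and its estimate follows the trace method of interpolation theory [12]. Passing to a slowly varying majorant borrows the frequency-envelope idea of [13].

We use two classical facts from [14]. Hardy's inequality states that $\sum_{k\ge1}(k^{-1}\sum_{l<k}y_l)^2\le4\sum_{l\ge0}y_l^2$ for $y_l\ge0$. Minkowski's inequality for negative exponents implies that $(\sum_iq_iy_i^{-2})^{-1/2}$ is concave on the positive orthant.

Assume $\Pi x^0\ne0$, since otherwise all inputs vanish. Set

$$\gamma=0.51,\qquad a=\frac1{1-\gamma},\qquad\rho_0=1,\qquad\rho_k=\Big(1-\frac\gamma k\Big)\rho_{k-1}.$$

Define

$$s_i(k)=\frac1{1+a\theta_ik},\qquad m_k=\|s(k)\|,\qquad K_k=\min_c\|s(k)\circ(x^0-c\mathbf 1)\|,$$

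and let $c_k$ be the minimizer. Finally, put

$$\phi_0=K_0,\qquad\phi_k=\max\{K_k,(1-\gamma/k)\phi_{k-1}\},\qquad b_k=\phi_k/m_k.$$

Both $m_k$ and $K_k$ are nonincreasing, and

$$0<\phi_l\le\phi_k\rho_l/\rho_k\qquad(l\le k). \tag{9}$$

Three lemmas are needed.

**Lemma 2.** For every $T$, $\sum_{k<T}\phi_k^2\le102J_T^\star$. For $l\le k$, $|c_l-c_k|\le4b_k(\rho_l/\rho_k-1)$.

*Proof:* Any input sequence satisfies $x^0=x(k)-\Theta\sum_{l<k}u(l)$. Since $s_i(k)\le1$ and $\theta_is_i(k)\le1/(2k)$,

$$K_k\le\|\Pi x(k)\|+\frac1{2k}\sum_{l<k}\|u(l)\|\qquad(k\ge1).$$

Also $K_0=\|\Pi x^0\|$. Hardy's inequality gives $\sum_{k<T}K_k^2\le2J_T^\star$.

Next we claim that

$$(k+1)\phi_k^2-k\phi_{k-1}^2\le2\gamma K_k^2-(2\gamma-1)\phi_k^2.$$

At $k=0$ the second term is absent and equality holds. If $\phi_k=K_k$, the claim follows from $K_k\le\phi_{k-1}$. Otherwise it follows from $\phi_{k-1}^2\ge(1+2\gamma/k)\phi_k^2$. Summing over $k<T$ gives $\sum\phi_k^2\le51\sum K_k^2$, which proves the first assertion.

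For the second, the optimality conditions for $c_{j-1}$ and $c_j$ give

$$m_{j-1}^2(c_{j-1}-c_j)=\sum_iq_i\big(s_i(j-1)^2-s_i(j)^2\big)(x_i^0-c_j).$$

We have $s_i(j-1)-s_i(j)=a\theta_is_i(j-1)s_i(j)$ and $a\theta_is_i(j-1)\le1/(j-\gamma)$. The difference of squares therefore lies between $0$ and $2s_i(j-1)s_i(j)/(j-\gamma)$. By the Cauchy–Schwarz inequality and (9), for $1\le j\le k$,

$$|c_{j-1}-c_j|\le\frac{2K_j}{(j-\gamma)m_{j-1}}\le\frac{2b_k\rho_j}{(j-\gamma)\rho_k}=\frac{2b_k}\gamma\,\frac{\rho_{j-1}-\rho_j}{\rho_k}.$$

Summing over $l<j\le k$ completes the proof. ∎

Let $\beta_i=1-\theta_i$. The response of agent $i$ to a scalar sequence $(y_l)$ is

$$\mathcal A_{i,k}[y_l]=\sum_{l<k}\theta_i\beta_i^{k-1-l}y_l.$$

This operator is linear and order preserving, and $\mathcal A_{i,k}[1]=1-\beta_i^k$.

**Lemma 3.** For all $i$ and $k\ge0$,

$$\mathcal A_{i,k}[(1+a\theta_il)\rho_l]=a\theta_ik\rho_k,\qquad\mathcal A_{i,k}[\rho_l]\le\big(1+\tfrac52s_i(k)\big)\rho_k.$$

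*Proof:* Drop the index $i$. The identity follows by induction from $a(k+1)\rho_{k+1}=(ak+1)\rho_k$.

For the inequality, let $E_k=\mathcal A_k[\rho_l]/\rho_k-1$. Then $E_0=-1$ and

$$(k+1-\gamma)E_{k+1}=\gamma+(k+1)\beta E_k.$$

Put $p_{k,j}=\binom kj\theta^j\beta^{k-j}$ and $e_j=\gamma/(j-\gamma)$. The identities

$$(k+1)\beta p_{k,j}=(k+1-j)p_{k+1,j},\qquad\gamma+(k+1-j)e_j=(k+1-\gamma)e_j$$

show by induction that $E_k=\sum_jp_{k,j}e_j$.

Fix $k$ and write $p_j=p_{k,j}$. Since $\theta kp_j=\theta jp_j+\beta(j+1)p_{j+1}$,

$$(1+a\theta k)E_k-\tfrac52=-\tfrac72p_0+\sum_{j\ge1}p_j(\theta A_j+\beta B_j), \tag{10}$$

where $A_j=(1+aj)e_j-\frac52$ and $B_j=e_j+aje_{j-1}-\frac52$. Substituting $a=100/49$ and $e_j=51/(100j-51)$ gives

$$A_1<0.67,\quad B_1=-3.5,\quad A_2<0,\quad B_2<2.1,\quad B_3<0,\quad B_4<-\tfrac23.$$

For $j\ge3$, we have $A_j\le B_j$, and $B_j$ is decreasing. Since $\theta\le\beta/3$, the right side of (10) is at most

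$$\beta\big(2.1p_2-3.2p_1-\tfrac23p_4\big).$$

If $k\le10$, this is nonpositive because $p_2\le1.5p_1$. If $k\ge11$, then

$$\frac{p_1^2p_4}{p_2^3}=\frac{(k-2)(k-3)}{3(k-1)^2}\ge0.24.$$

The arithmetic–geometric mean inequality then gives

$$1.6p_1+1.6p_1+\tfrac23p_4\ge3(0.4096)^{1/3}p_2>2.1p_2.$$

In both cases (10) is nonpositive, as required. ∎

For $k\ge1$ and $\nu\in[0,1]$, define

$$h_i(\nu)=1-\mathcal A_{i,k}[(1-\nu+\nu l/k)\rho_l]/\rho_k.$$

We suppress $k$ and write $s_i=s_i(k)$ and $\nu_i=1-s_i$. The function $h_i$ is affine, nondecreasing and at most one. Since $1-\nu_i+\nu_il/k=s_i(1+a\theta_il)$, Lemma 3 gives the first two relations in

$$h_i(0)\ge-\tfrac52s_i,\qquad h_i(\nu_i)=s_i,\qquad0<h_i(1)\le\tfrac92s_i. \tag{11}$$

The third follows from monotonicity and from $h_i(1)=s_i\big(1-h_i(0)+h_i(1)\big)$, which is a rearrangement of the second.

**Lemma 4.** For $k\ge1$, let $\mu_i=q_is_i^2/m_k^2$ and $\nu=\sum_i\mu_i\nu_i$. Then

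$$b_l\le b_k(1-\nu+\nu l/k)\rho_l/\rho_k\quad(l\le k),\qquad\Psi(h(\nu))\ge m_k/35.$$

*Proof:* As a function of real $l\ge0$, the quantity $1/m_l=(\sum_iq_i(1+a\theta_il)^{-2})^{-1/2}$ is concave. Its derivative at $l=k$ is $\nu/(km_k)$. The tangent inequality and (9) give the first assertion.

For the second, put $t_i=\min\{1,\frac72\nu/\nu_i-\frac52\}\in(-\frac52,1]$. By (11), $h_i(\nu)\ge s_it_i$. We claim that

$$1-t_i|t_i|\le\frac{33}{35}\,\frac{\nu_i}\nu. \tag{12}$$

This is immediate when $t_i=1$. Otherwise it is equivalent to $(1-t|t|)(t+\frac52)\le3.3$ at $t=t_i$. For $t\ge0$, the left side is at most $\frac52+t-\frac52t^2\le2.6$. For $t=-v<0$,

$$3.3-(1+v^2)(\tfrac52-v)=v(v-\tfrac32)^2+\tfrac12(v-\tfrac54)^2+\tfrac3{160}>0.$$

This proves (12).

Let $P_\pm=\sum_i\mu_i(t_i)_\pm^2$. Averaging (12) gives $P_+-P_-\ge2/35$, and clearly $P_+\le1$. Since $\Psi$ is order preserving,

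$$\Psi(h(\nu))\ge m_k\big(\sqrt{P_+}-\sqrt{P_-}\big)\ge m_k(P_+-P_-)/2\ge m_k/35.\qquad∎$$

**We now prove Theorem 3.** The function $\Psi$ is odd, positively homogeneous and order preserving. It also satisfies $|\Psi(v)-\Psi(v')|\le\sqrt2\|v-v'\|$, because $\|v_+-v'_+\|^2+\|v_--v'_-\|^2\le\|v-v'\|^2$.

*Step 1: Representation of the input.* Under (3), $x_i(k)=\beta_i^kx_i^0+\mathcal A_{i,k}[z_l]$. With $\delta_l=z_l-c_l$, this becomes

$$u_i(k)=\delta_k-\mathcal A_{i,k}[\delta_l]-\xi_i(k),\qquad\xi_i(k)=\beta_i^k(x_i^0-c_k)+\mathcal A_{i,k}[c_l-c_k]. \tag{13}$$

We have $\beta_i^k\le1/(1+\theta_ik)\le as_i(k)$. Lemma 3 therefore gives $\mathcal A_{i,k}[\rho_l/\rho_k-1]\le(\frac52+a)s_i(k)$. Together with Lemma 2, this yields

$$\|\xi(k)\|\le aK_k+4(\tfrac52+a)b_km_k\le21\phi_k. \tag{14}$$

*Step 2: Location of the center.* Let $\lambda=1100$. We prove by induction that

$$|\delta_k|\le\lambda b_k\qquad(k\ge0). \tag{15}$$

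Suppose that (15) holds before time $k$ and that $\delta_k>\lambda b_k$. For $k\ge1$, (13) and Lemma 4 imply

$$u(k)\ge\lambda b_kh-\xi(k),\qquad\Psi(h)\ge m_k/35,$$

with $h=h(\nu)$. For $k=0$, the same holds with $h=\mathbf 1$. By (4) and (14),

$$0=\Psi(u(k))\ge\big(\lambda/35-21\sqrt2\big)\phi_k>0,$$

which is a contradiction. Reversing all signs excludes $\delta_k<-\lambda b_k$.

*Step 3: Size of the input.* Let $R_k=\|u(k)_+\|=\|u(k)_-\|$. The norm $\|(c\mathbf 1-x)_+\|$ is nondecreasing in $c$, while $\|(c\mathbf 1-x)_-\|$ is nonincreasing. Hence

$$R_k=\min_c\max\big\{\|(c\mathbf 1-x(k))_+\|,\ \|(c\mathbf 1-x(k))_-\|\big\}.$$

In particular, $R_0\le\phi_0$. Since $z_k\mathbf 1-x(k+1)=(I-\Theta)u(k)$, we also have $R_{k+1}\le R_k$.

Fix $t\ge1$ and put

$$B=\lambda b_t/\rho_t,\qquad\psi_l=B\rho_l(3-4l/t).$$

By (9), (15) and $m_l\ge m_t$, we have $|\delta_l|\le B\rho_l$ for $l\le t$. Thus $\delta_l<\psi_l$ for $l<t/2$, whereas $\delta_t\ge\psi_t$. The first index $k$ with $\delta_k\ge\psi_k$ therefore lies in $[t/2,t]$. At this index, (13) and (11) give

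$$\begin{aligned}-u_i(k)&\le\mathcal A_{i,k}[\psi_l]-\psi_k+\xi_i(k)\\&=B\rho_k\big(-3h_i(0)+(4k/t)h_i(1)\big)+\xi_i(k)\\&\le25.5\,B\rho_ks_i(k)+\xi_i(k).\end{aligned}$$

Since $\rho_t/\rho_k\ge k/t\ge1/2$, we have $\rho_k\le2\rho_t$ and $\phi_k\le2\phi_t$. Also $m_k\le2m_t$. Taking norms of positive parts yields

$$R_t\le R_k\le25.5\,B\rho_km_k+21\phi_k\le(102\lambda+42)\phi_t.$$

*Step 4: Summation.* Since $\|\Pi x(k)\|^2\le\|u(k)\|^2=2R_k^2$, Lemma 2 gives

$$J_T\le4\sum_{k<T}R_k^2\le408\,(102\lambda+42)^2J_T^\star<10^{13}J_T^\star.$$

Finally, $z_k$ lies between the smallest and largest state, and $x_i(k+1)$ is a convex combination of $x_i(k)$ and $z_k$. The intervals spanned by the states are therefore nested. The input $u=-x$ has finite cost, so $J^\star<\infty$ and hence $J<\infty$. Thus $\Pi x(k)\to0$, and the nested intervals shrink to a point. ∎
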